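# Prevalence in Covariate-Dependent Disease Models with Time Since Onset: An Exact Algorithm and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Eskandari et al. calibrate covariate-dependent Markov models of disease progression without simulation, by computing prevalence exactly in time linear in the horizon $T$. They propose extending this approach to models that depend on an individual's history. We determine how far it extends when that history is the time since disease onset. If the effect of this duration is constant on each of $R$ bands, we give an exact algorithm that uses $O(RT)$ operations for a fixed number of states and coefficients. We prove conditional lower bounds of $(RT)^{1-o(1)}$ for $R=T^\gamma$ and every $\gamma\in(0,1]$. Under the Nondeterministic Strong Exponential Time Hypothesis, a deterministic algorithm needs this much time even to decide whether a prevalence is below 1% or above 99% in a model with $O(\log T)$ states. One simulated individual answers that question with high probability in near-linear time. Under the nonuniform version of the hypothesis, five states of the opioid use disorder diagram of Eskandari et al. suffice. The hard instances use adversarial covariates and coefficients of order $\log T$.

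## 1 Introduction

Models of disease progression are usually calibrated by adjusting their parameters until the predicted *prevalence*, the share of a population in a given state at a given time, matches data. Every candidate parameter vector requires a new prediction. The predictions are most often estimated by simulating individuals.

Eskandari et al. [7] showed that simulation is unnecessary for *covariate-dependent discrete-time Markov chains* (CD-DTMCs). They compute prevalence with one matrix-vector product per time step and fit it by deterministic optimization. The model of opioid use disorder (OUD) that they ultimately wish to calibrate, however, depends on each individual's history. They note that a direct conversion to a Markov chain greatly enlarges the state space, and they leave this case for future work [7, Sections 1.2 and 6].

Is the extra cost an artifact of the conversion, or does history dependence give simulation a real advantage? We answer this for dependence on the time since onset. The direct conversion can be improved when the duration effect has few bands. Under hypotheses from fine-grained complexity, no deterministic method can improve on the resulting cost by a polynomial factor, even if it returns only a very rough estimate. Simulation can.

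### 1.1 Onset-clock model and evaluation problem

**Onset-clock model.** As in [7], let $G=([n],A)$ be a transition diagram whose arcs are divided into covariate-dependent arcs $A_c$ and fixed arcs $A_f$. State 1 is disease-free. Write $X_t$ for the state at time $t$, where $X_0$ has distribution $\hat p^{(0)}$. The *onset time* is $\tau:=\min\{t\ge0:X_t\ne1\}$. At step $t\in[T]$, the *clock* reads $u=t-\tau$ if $\tau<t$, and $u=0$ otherwise. Later transitions do not reset it.

At step $t$ with clock $u$, an arc $ij\in A_c$ has weight
$$g_{ij}\big(\beta_{ij}^\top(x_{ij}^{(t)},y_{ij}^{(u)})\big).$$
Here $g_{ij}$ is a positive *transition function*, $x_{ij}^{(t)}$ contains *calendar covariates*, and $y_{ij}^{(u)}$ contains *duration covariates*. We call the argument of $g_{ij}$ the *predictor*. Each arc in $A_f$ has a constant positive weight. An individual follows an arc out of its current state with probability proportional to its weight. Let $d$ be the total number of coefficients in $\beta$.

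The model has *$R$ bands* if $[T]$ can be split into $R$ intervals on each of which all duration covariates are constant. An example with three bands distinguishes the first year after onset, years two to five, and all later years. An unrestricted duration effect has $R=T$. Removing the duration covariates gives a CD-DTMC.

**Evaluation problem.** The prevalence is $p_i^{(t)}:=\mathbb P(X_t=i)$. Given targets $\hat p_i^{(t)}$ for $(i,t)\in D$, the calibration objective of [7] is
$$f(\beta)=\sum_{(i,t)\in D}\big(p_i^{(t)}-\hat p_i^{(t)}\big)^2.$$
Treating every pair of a state and a clock value as a state computes all prevalences with $O(n^2T^2)$ operations, once the transition matrices are known.

### 1.2 Case study: the relapse cycle in the OUD diagram

Our lower bounds use the following diagrams. For $m\ge2$, the diagram $G_m$ consists of a directed cycle $1\to2\to\cdots\to2m\to1$, an absorbing state $\dagger$, *death arcs* from $4,6,\dots,2m$ to $\dagger$, and a self-loop at every state.

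The diagram $G_2$ is contained in the OUD diagram of [7, Table 5]. Its cycle is
$$\text{Nonuse}\to\text{Misuse}\to\text{OUD}\to\text{Treatment}\to\text{Nonuse},$$
and its death arc leads from Treatment to Overdose Death. The clock is the time since first misuse. The quantity that we show to be hard to compute is overdose-death prevalence, a calibration target in [7].

### 1.3 Summary of approach and main contributions

**Exact evaluation.** We evaluate $f$ and $\nabla f$ with $O((n^3+d)RT)$ operations (Proposition 3.1). For a fixed number of bands, the cost is linear in $T$.

**A lower bound at high accuracy.** Under the randomized Strong Exponential Time Hypothesis (SETH), estimating one prevalence on $G_2$ to within $1/T$ takes time $T^{1+\gamma-o(1)}$ when $T^\gamma$ bands are allowed (Theorem 4.1). This holds for every $\gamma\in(0,1]$, and it covers randomized algorithms.

**A separation between simulation and deterministic evaluation.** Our main result, Theorem 4.2, gives the same bound for deterministic algorithms that only distinguish prevalence at most $0.01$ from prevalence at least $0.99$. It holds with $O(\log T)$ states under nondeterministic SETH (NSETH), and on $G_2$ under nonuniform NSETH. Simulation solves this problem in time $T^{1+o(1)}$. The bound also applies to calibrating a single identifiable coefficient (Corollary 4.1).

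The proof makes the relapse cycle act as a modular counter. An individual's onset time selects a point in a finite grid, and the individual's trajectory tests a polynomial identity at that point. The individual dies if the test fails. Thus almost nobody dies when the identity is true, and almost everybody dies when it is false.

### 1.4 Related work

**Duration-dependent cohort models.** Health economic models commonly represent time in the current state by *tunnel states*, one for each duration [3, 8]. Time-homogeneous semi-Markov models can be evaluated by fast convolution [13], but calendar covariates remove the convolution structure. Our algorithm combines two older ideas: tracking the flows into and out of an age class [10], and computing sliding-window aggregates from prefixes and suffixes [11]. We know of no earlier superlinear lower bound for evaluating prevalence in these models.

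**Limits of derandomization.** The closest work is by Williams [16], who certifies the number of solutions of a formula by a polynomial identity that can be checked at a random point. He deduces that, under NSETH, identity testing for univariate arithmetic circuits needs essentially quadratic deterministic time, although near-linear randomized time suffices. Chen and Tell [6] use this protocol to limit general derandomization, and related protocols give hardness of approximation in [1]. We use Williams's idea, together with the variable splitting of [15].

The verifier in [16] evaluates general arithmetic circuits. Ours must be an individual with as few as four living states, who sees calendar data and duration data only at a fixed relative shift, and whose duration data change only $R$ times. Our contribution is a certificate that can be checked under these restrictions with no loss in the exponent.

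### 1.5 Organization

Section 2 states our assumptions. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 discusses their scope. The proofs are in the appendices.

## 2 Transition functions and complexity assumptions

**Transition functions.** The lower bounds hold for each of the three transition functions in [7], namely $\ln(1+e^z)$, $1/(1+e^{-z})$ and $e^z$. Fix one of them and call it $g$. We use the properties
$$g(z)\le e^z,\qquad g(0)\ge\tfrac12,\qquad 0<g'\le g.\tag{1}$$
The last inequality is part of [7, Proposition 2.1], and the others are immediate.

**Complexity assumptions.** Running times refer to a random-access machine with logarithmic word size. Input numbers are rationals with $O(\log T)$ bits. Throughout, $\nu$ is the number of variables of a $k$-CNF formula.

**Assumption 2.1 (randomized SETH; see [12]).** *For every $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides satisfiability of $k$-CNF formulas in time $O(2^{(1-\delta)\nu})$.*

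**Assumption 2.2 (NSETH [5]).** *For every $\delta>0$ there is a $k$ such that no nondeterministic algorithm recognizes the unsatisfiable $k$-CNF formulas in time $O(2^{(1-\delta)\nu})$.*

**Assumption 2.3 (nonuniform NSETH).** *Assumption 2.2 holds even for algorithms that receive $\nu^{O(1)}$ bits of advice depending only on $\nu$.*

Assumption 2.3 follows from the nonuniform hypothesis of [5], which concerns nondeterministic circuits. Passing between these nondeterministic models costs only polylogarithmic factors [9].

## 3 Exact evaluation of the objective and gradient

Let $0=u_0<u_1<\dots<u_R=T$, where band $h$ contains the clock values $u_{h-1}+1,\dots,u_h$. Its length is $\ell_h:=u_h-u_{h-1}$. Let $P_h^{(t)}$ be the transition matrix for band $h$ at step $t$, and let $P_0^{(t)}$ be the matrix for clock value 0.

Algorithm 1 keeps one vector $v_h^{(t)}$ for all individuals in band $h$, and a vector $z_h^{(t)}$ for those leaving it.

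**Algorithm 1** Evaluating all prevalences

1. Set $\mu_0=\hat p_1^{(0)}$, and let $z_0^{(0)}$ be $\hat p^{(0)}$ with its first entry replaced by 0.
2. For $t\in[T]$, set $\mu_t=\mu_{t-1}[P_0^{(t)}]_{11}$. Set $[z_0^{(t)}]_1=0$ and $[z_0^{(t)}]_i=\mu_{t-1}[P_0^{(t)}]_{1i}$ for $i\ne1$.
3. For $h=1,\dots,R$:
   - Set $z_h^{(t)}=0$ for $t<\ell_h$. For $t\ge \ell_h$, set $z_h^{(t)}=\big(P_h^{(t-\ell_h+1)}\cdots P_h^{(t)}\big)^\top z_{h-1}^{(t-\ell_h)}$.
   - Set $v_h^{(0)}=z_{h-1}^{(0)}$. For $t\in[T]$, set $v_h^{(t)}=(P_h^{(t)})^\top v_h^{(t-1)}+z_{h-1}^{(t)}-z_h^{(t)}$.
4. Return $p^{(t)}=(\mu_t,0,\dots,0)^\top+\sum_{h=1}^R v_h^{(t)}+z_R^{(t)}$ for $t\in[T]$.

**Proposition 3.1.** *Algorithm 1 returns the exact prevalences. It evaluates $f$ with $O((n^3+d)RT)$ arithmetic operations and $O(|A_c|RT)$ evaluations of transition functions. If these functions are differentiable, the same bounds hold for $\nabla f$, with $O(|A_c|RT)$ additional evaluations of their derivatives.*

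*Proof.* See Appendix A. □

**Remark 3.1.** Logarithmic precision suffices. If matrix entries are rounded down, all computed matrices are substochastic, so they do not amplify $\ell_1$ errors. Errors then only add, over the factors of a product, the bands and the time steps. Hence $O(\log(nT/\varepsilon))$ bits give every prevalence to within $\varepsilon$. For the models of Section 4, Algorithm 1 therefore reaches accuracy $1/T$ in time $RT(\log T)^{O(1)}$ in the machine model of Section 2.

## 4 Lower bounds for evaluation and calibration

**Cycle models.** A *cycle model* is an onset-clock model on some $G_m$ in which everybody starts in state 1, every self-loop has weight 1, and every other arc $ij$ has weight
$$g\big(K(2x_{ij}^{(t)}+2y^{(u)}-3)\big).\tag{2}$$
Here $K\le10\lceil\log_2T\rceil$ is a positive integer, $x_{ij}^{(t)}\in[0,3/2]$ and $y^{(u)}\in\{0,1\}$. Each such arc thus has an intercept and one calendar covariate, and all share one binary duration covariate.

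**Counter programs.** For $a\in\{0,1\}^W$ and $U\subseteq[W]$, let $\mathrm{OR}_U(a)$ equal 1 if $a[w]=1$ for some $w\in U$, and 0 otherwise. A *counter program* with modulus $m$ consists of:

- $M$ *words* $a_i\in\{0,1\}^W$, indexed by $i$ modulo $M$;
- $H$ *lanes* $o=0,\dots,H-1$, each with $J\ge M$ instructions $j=0,\dots,J-1$. Instruction $j$ of lane $o$ is a set $U_{o,j}\subseteq[W]$, and it may be *flagged*.

There is one *run* for each lane $o$ and each shift $s\in[M]$, so there are $C:=MH$ runs. A run starts a counter at 0. At instruction $j$ it adds $\mathrm{OR}_{U_{o,j}}(a_{j-s})$ to the counter, modulo $m$. If the instruction is flagged and the new counter value is nonzero, the run *fails* and stops.

The next proposition turns failing runs into deaths.

**Proposition 4.1.** *Given a counter program and an integer $Z\ge3JH(W+2)$, let $K=10\lceil\log_2Z\rceil$ and $T=KZ$. In time $T(m\log T)^{O(1)}$ one can construct a cycle model on $G_m$ with horizon $T$ and at most $3J(W+2)$ bands such that*
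$$\Big|p_\dagger^{(T)}-\frac{F}{C+2}\Big|\le Z^{-3},$$
*where $F$ is the number of failing runs.*

*Proof.* See Appendix B.1. □

**Evaluation at high accuracy.** For the rest of this section, fix $\gamma\in(0,1]$ and $\delta>0$. An estimate with error $1/T$ detects a single failing run. This gives our first bound.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds. No randomized algorithm running in time $O(T^{1+\gamma-\delta})$ estimates $p_\dagger^{(T)}$ to within $1/T$, with probability at least $2/3$, for every cycle model on $G_2$ with at most $T^\gamma$ bands.*

*Proof.* See Appendix B.3. □

**Deterministic evaluation at low accuracy.** The *gap problem* is to decide whether $p_\dagger^{(T)}\le0.01$ or $p_\dagger^{(T)}\ge0.99$, given that one of these holds. The final state of one simulated individual gives the right answer with probability at least $0.99$.

**Theorem 4.2.** *Consider cycle models with at most $T^\gamma$ bands.*

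1. *Under Assumption 2.2, no deterministic algorithm solves the gap problem in time $O(T^{1+\gamma-\delta})$ for all such models with at most $5\log_2T$ states.*
2. *Under Assumption 2.3, no deterministic algorithm does so for all such models on the five-state diagram $G_2$.*

*Proof.* See Appendices B.4 and B.5. □

By Remark 3.1, the exponent $1+\gamma$ in both theorems is optimal. With $D=\{(\dagger,T)\}$ and target 0, Theorem 4.2 also applies to approximating the objective $f(\beta)$ to within $1/3$.

**Calibration.** A calibration method need not evaluate $f$, so we treat calibration separately.

**Corollary 4.1.** *Add one absorbing state to the diagrams in Theorem 4.2, entered by one covariate-dependent arc from state 2. Suppose that all coefficients but one are known, that there is one target, and that $f$ has a unique stationary point $\beta_0^*\in\mathbb R$, at which $f=0$. Under the respective assumptions of Theorem 4.2, no deterministic algorithm finds $\beta_0^*$ to within $1/3$ in time $O(T^{1+\gamma-\delta})$ for all such instances with at most $T^\gamma$ bands.*

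*Proof.* See Appendix B.6. □

For $G_2$ the new arc can be taken to be Misuse $\to$ OUD-related Death, which also belongs to the diagram of [7].

## 5 Discussion

The simulation-free evaluation of [7] extends to dependence on time since onset, at a cost proportional to the number of duration bands. Under the assumptions of Section 2, this factor is unavoidable for deterministic methods, up to $T^{o(1)}$. It remains unavoidable when only a rough estimate is required. Simulation avoids it, because $O(\varepsilon^{-2})$ trajectories estimate a prevalence to within $\varepsilon$ whatever the number of bands.

These are conditional, worst-case statements. The hard models have adversarial covariates and coefficients of order $\log T$, and we make no claim that models fitted to actual OUD data are hard. The following questions remain.

**Other forms of history.** Our construction needs a clock that survives transitions and a duration effect that oscillates. It does not cover time in the current state, or monotone duration effects.

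**Intermediate accuracy.** For a fixed diagram and number of coefficients, the better of simulation and Algorithm 1 costs about $T\min\{R,\varepsilon^{-2}\}$. Theorem 4.1 shows that this is conditionally optimal at $\varepsilon=1/T$. We do not know whether it is optimal among randomized algorithms for all $\varepsilon$.

## A Proofs for Section 3

*Proof of Proposition 3.1.* We claim that $\mu_t=\mathbb P(\tau>t)$ and
$$[z_h^{(t)}]_i=\mathbb P(X_t=i,\ t-\tau=u_h),\qquad [v_h^{(t)}]_i=\mathbb P(X_t=i,\ u_{h-1}\le t-\tau<u_h).$$
For $\mu_t$ and $z_0^{(t)}$ this follows from the definition of $\tau$.

An individual with $t-\tau=u_h$ had duration $u_{h-1}$ at time $t-\ell_h$, and its clock was in band $h$ during the next $\ell_h$ steps. This proves the claim for $z_h^{(t)}$ by induction on $h$.

For $v_h^{(t)}$ we use induction on $t$, the case $t=0$ being immediate. Everybody counted by $v_h^{(t-1)}$ uses $P_h^{(t)}$ at step $t$. Hence $(P_h^{(t)})^\top v_h^{(t-1)}$ counts those with $u_{h-1}<t-\tau\le u_h$. Adding $z_{h-1}^{(t)}$ and subtracting $z_h^{(t)}$ corrects the two endpoints. Step 4 sums over all possible values of $\tau$, so the output is exact.

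Forming the matrices takes $O((n^2+d)RT)$ operations and $O(|A_c|RT)$ function evaluations. For band $h$, cut $[T]$ into consecutive blocks of length $\ell_h$, the last possibly shorter. Compute all prefix and suffix products within each block. Each product in Step 3 is a suffix of one block times a possibly empty prefix of the next. Thus $3T$ matrix multiplications per band suffice, and all remaining work is $O(n^2RT)$. Reverse-mode differentiation computes the gradient of this straight-line computation with constant-factor overhead [4]. □

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Divide the steps $1,2,\dots$ into *slots* of $K$ steps, *frames* of $W+2$ slots, and *periods* of $H$ frames. Number periods from 0, frames within a period from 0, and slots within a frame from 1. Divide the clock values $1,2,\dots$ in the same way. A frame has length $L:=K(W+2)$. All covariates are 0 unless specified below.

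**Duration covariate.** In frame 0 of each clock period $i<2M+J$, set $y=a_i[w]$ in slot $w\le W$, and set $y=1$ in the last two slots. This gives at most $(2M+J)(W+2)\le3J(W+2)$ bands.

**Onset.** The *onset steps* are $\tau_{o,s}:=(sH+o)L$, one for each run $(o,s)$. They all precede period $2M$. At the $i$-th onset step, choose $x_{12}$ so that the arc $1\to2$ has weight $1/(C+2-i)$ at clock value 0. An individual still awaiting onset then moves with probability $1/(C+3-i)$. By telescoping, if onset occurs only at these steps, each has probability $1/(C+2)$.

By (1), the required predictor lies in $[-K,0]$, so $x_{12}\in[1,3/2]$. We round the predictor within this interval, with error at most $2^{-K}$. Since $g'\le1$ on $(-\infty,0]$, the probability of moving changes by at most $2^{-K}$.

**Instructions.** In frame $o$ of period $2M+j$, set $x=1$ on

- the cycle arcs leaving even states, in each slot $w\in U_{o,j}$;
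- the cycle arcs leaving odd states, in slot $W+1$;
- the death arcs, in slot $W+2$, if instruction $j$ of lane $o$ is flagged.

This schedule occupies $(2M+J)H(W+2)\le Z$ slots.

**Ideal behavior.** Consider any arc other than a self-loop, excluding $1\to2$ at onset steps. Call it *open* if $x=y=1$, and *closed* otherwise. By (1) and (2), open arcs have weight at least $1/2$, and closed arcs have weight at most $e^{-K}$. In each slot at most one open arc leaves any state, and no open arc leaves the head of an open arc.

An *ideal* individual has onset at each $\tau_{o,s}$ with probability $1/(C+2)$, and otherwise never has onset. In each slot it takes the open arc out of its state, if there is one. It never takes a closed arc. Since $y^{(0)}=0$, no arc is open before onset.

Suppose that onset occurs at $\tau_{o,s}$. The individual waits in state 2 until period $2M$. During frame $o'$ of period $2M+j$, its clock is in the frame with overall index
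$$(2M+j-s)H+(o'-o).$$
If $o'\ne o$, this index is not a multiple of $H$. Then $y=0$, and nothing happens. If $o'=o$, the first $W$ slots of $y$ display $a_{j-s}$.

Let state $2+2v$ represent the counter value $v\in\{0,\dots,m-1\}$. During the first $W$ slots, the individual moves to the next odd state exactly when $\mathrm{OR}_{U_{o,j}}(a_{j-s})=1$. In that case it moves on to the next even state in slot $W+1$. In slot $W+2$ it dies exactly when the instruction is flagged and the counter is nonzero. It therefore executes run $(o,s)$, and the ideal probability of death is $F/(C+2)$.

**Error.** Couple the actual and ideal individuals so that they agree at the end of each slot until one of three events occurs:

- Rounding changes an onset decision. This has probability at most $2^{-K}$ per onset step.
- A closed arc is taken. At most two arcs other than the self-loop leave any state, so this has probability at most $2e^{-K}$ per step.
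- The individual stays for a whole slot in a state with an open arc. This has probability at most $(2/3)^K$ per slot.

We have $Z\ge9C\ge9$ and $10\log_2Z\le K\le10Z$. The total probability of these events is therefore at most
$$C2^{-K}+2KZe^{-K}+Z(2/3)^K\le Z^{-9}+20Z^{-12}+Z^{-4}\le Z^{-3}.$$
Finally, each of the $O(mT)$ covariate values can be computed in time polylogarithmic in $T$. □

### B.2 Parameters for the reductions

Suppose that an algorithm with running time $O(T^{1+\gamma-\delta})$ exists. By decreasing $\gamma$ and $\delta$ slightly, and then $\delta$ further, we may assume that $\gamma$ is rational and $\delta<\gamma$. Fix $k$. Choose a constant integer $r\ge\max\{k,1/\gamma\}$ such that
$$\Big(1+\frac{2k}{\gamma r}\Big)(1+\gamma-\delta)\le1+\gamma-\frac\delta2.\tag{3}$$
Let $\varphi$ be a $k$-CNF formula with $\nu$ variables, where $\nu$ is large. Implied constants may depend on $k,r,\gamma$, and $O^*$ hides factors polynomial in $\nu$. Set
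$$b=\Big\lceil\frac{\gamma\nu}{(1+\gamma)r}\Big\rceil,\qquad c=\Big\lceil\frac{(1-\gamma)\nu}{(1+\gamma)r}\Big\rceil,\qquad N=2^{rb},\qquad B=2^{r(b+c)}.$$
Up to constant factors, $N$ equals $B^\gamma$ and $B^{1+\gamma}$ equals $2^\nu$. Also $2^c=O(N)$ and $B\ge2^{\nu/2}$.

**Splitting the formula.** Add variables, forced to 0 by unit clauses, until there are $2rb+rc$. Write an assignment as $(\alpha,\zeta,\eta)$, with parts of $rb$, $rb$ and $rc$ bits. We identify $\alpha$ and $\zeta$ with integers in $\{0,\dots,N-1\}$. Split $\zeta$ and $\eta$ into $r$ equal groups each. For $I\subseteq[r]$, let $\zeta_I$ and $\eta_I$ consist of the groups indexed by $I$.

Assign each clause to a $k$-element set $I$ that contains the indices of all groups it touches. There are $\kappa:=\binom rk$ such sets. As functions with values in $\{0,1\}$,
$$\varphi(\alpha,\zeta,\eta)=\prod_I\varphi_I(\alpha,\zeta_I,\eta_I),\tag{4}$$
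where $\varphi_I$ is the conjunction of the clauses assigned to $I$.

**Running time.** In time $O^*(B^{1+2k/r})$ we will construct counter programs with
$$m\le\nu,\qquad J=O^*(N),\qquad H=O(B/N),\qquad W=O^*(B^{k/r}).\tag{5}$$
Apply Proposition 4.1 with $Z=\lceil B^{1+2k/(\gamma r)}\rceil$, which exceeds $3JH(W+2)$ for large $\nu$. The number of bands is $O^*(B^{\gamma+k/r})$. For large $\nu$ this is at most $B^{\gamma+2k/r}\le T^\gamma$. By (3), constructing the model and running the supposed algorithm take time
$$O^*(B^{1+\gamma-\delta/2})\le O^*(2^{(1-\delta/4)\nu}).\tag{6}$$
The saving $\delta/4$ does not depend on $k$.

### B.3 Proof of Theorem 4.1

Take $m=2$ and $M=J=2N$, with one lane for each $\eta$. The words $a_{2\alpha}$ and $a_{2\alpha+1}$ are equal. They have a coordinate $*$ with value 1. For each $I$, $v\in\{0,1\}^{kb}$ and $v'\in\{0,1\}^{kc}$, they also have a coordinate $(I,v,v')$ with value $1-\varphi_I(\alpha,v,v')$.

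In lane $\eta$, instruction $2\zeta$ is the set of all coordinates $(I,\zeta_I,\eta_I)$ and is not flagged. Instruction $2\zeta+1$ is $\{*\}$ and is flagged. The program satisfies (5) and can be constructed in the time allowed.

By (4), in the run with shift $s$ these two instructions together add $\varphi(\alpha,\zeta,\eta)$ modulo 2, where $\alpha=\lfloor(2\zeta-s)/2\rfloor\bmod N$. Every assignment occurs in some run. Hence $F\ge1$ if $\varphi$ is satisfiable, and $F=0$ otherwise.

Since $C+2\le Z/3$, the prevalences in these two cases are separated by at least $3/Z-2Z^{-3}>2/T$. An estimate with error $1/T$ therefore decides satisfiability in time (6). This contradicts Assumption 2.1. □

### B.4 A certificate that a counter program can check

We use two standard facts. First, univariate interpolation and multipoint evaluation take a near-linear number of field operations [16, Theorems 2.1 and 2.2]. Second, a nonzero polynomial of degree at most $d_i$ in its $i$-th variable vanishes on at most a fraction $\sum_i d_i/|S_i|$ of a grid $\prod_iS_i$ [14].

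Let $m\le\nu$ be prime. Set $\Delta=2\kappa N$ and $\Gamma=\kappa2^c$. Let $q=m^\lambda$ be the least power of $m$ exceeding $1000\max\{\Delta,r\Gamma\}$, so that $q=O^*(N)$. Exhaustive search constructs $\mathbb F_q$ and a generator $\omega$ of $\mathbb F_q^\times$ deterministically in time $O^*(N)$. For $\xi\in\mathbb F_q^\nu$, define the weighted solution count
$$\Phi(\xi):=\sum_{z\in\{0,1\}^\nu:\ \varphi(z)=1}\ \prod_{i:\,z_i=1}\xi_i.$$

**Lemma B.1.** *Given $\varphi$, $\xi$ and a certificate of $O^*(B)$ bits, one can compute, deterministically and in time $O^*(B^{1+2k/r})$, a value $\tilde\Phi\in\mathbb F_q$ and a counter program with modulus $m$. The program satisfies (5), has $C\ge2000$ runs, and ends each lane with a flagged instruction. For one certificate, $\tilde\Phi=\Phi(\xi)$ and no run fails. For every other certificate, at least $0.998\,C$ runs fail.*

*Proof.* **Step 1: the polynomial.** Fix $\Theta\subset\mathbb F_q$ with $|\Theta|=1000r\Gamma$, and identify $\{0,1\}^c$ with a subset $E$ of $\Theta$. Assign each original variable to a set $I$, as if it were a unit clause. Let $\psi_I(\alpha,\zeta_I,\eta_I)$ be $\varphi_I$ times the weights $\xi_i$ of the true variables assigned to $I$. Then $\Phi(\xi)=\sum_{\alpha,\zeta,\eta}\prod_I\psi_I$.

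For each $I$ and $v\in\{0,1\}^{kb}$, let $\Psi_{I,v}(\rho,\theta_I)$ be the polynomial of degree less than $2N$ in $\rho$, and less than $2^c$ in each $\theta_l$ with $l\in I$, such that
$$\Psi_{I,v}(\omega^i,\eta_I)=\psi_I(i\bmod N,\,v,\,\eta_I)\qquad(0\le i<2N,\ \eta_I\in E^I).$$
It exists and is unique, because these powers of $\omega$ are distinct. With $\theta=(\theta_1,\dots,\theta_r)$, define
$$Q(\rho,\theta):=\sum_{\zeta=0}^{N-1}\prod_I\Psi_{I,\zeta_I}(\rho\omega^\zeta,\theta_I).$$
This polynomial has degree less than $\Delta$ in $\rho$ and less than $\Gamma$ in each $\theta_l$. For fixed $\zeta$, as $i$ ranges over $0,\dots,N-1$, the sum $i+\zeta$ stays below $2N$ and covers every residue modulo $N$. Therefore
$$\sum_{i=0}^{N-1}\sum_{\eta\in E^r}Q(\omega^i,\eta)=\Phi(\xi).\tag{7}$$

**Step 2: the certificate.** A certificate is the list of the $\Delta\Gamma^r=O(B)$ coefficients of a polynomial
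$$\tilde Q(\rho,\theta)=\sum_{j=0}^{\Delta-1}\tilde Q_j(\theta)\rho^j$$
with the same degree bounds. Compute $\tilde Q_j(\theta)$ for all $j$ and all $\theta\in\Theta^r$, substituting one variable at a time. Each of the $r$ stages produces $O(B)$ values, with $O(\Gamma)=O(B^{1/r})$ operations per value. Set
$$\tilde\Phi:=\sum_j\Big(\sum_{\eta\in E^r}\tilde Q_j(\eta)\Big)\Big(\sum_{i=0}^{N-1}\omega^{ij}\Big).$$
The last sums are geometric, so this takes time $O^*(B)$. If $\tilde Q=Q$, then $\tilde\Phi=\Phi(\xi)$ by (7).

**Step 3: expressing the test through shifts.** Let $M=q-1$. For a shift $s$, put $\rho=\omega^{-s}$ and $\rho_j=\omega^{j-s}$. Then $\rho^j=\omega^{-j^2}\rho_j^{\,j}$. For large $\nu$ we have $\Delta\le2^{(r+1)b}$, so each $j<\Delta$ has an expansion $j=\sum_{l=0}^rj_l2^{bl}$ with digits $0\le j_l<2^b$. Hence
$$(Q-\tilde Q)(\omega^{-s},\theta)=\sum_{\zeta=0}^{N-1}\prod_I\Psi_{I,\zeta_I}(\rho_\zeta,\theta_I)-\sum_{j=0}^{\Delta-1}\tilde Q_j(\theta)\,\omega^{-j^2}\prod_{l=0}^r\rho_j^{\,j_l2^{bl}}.\tag{8}$$

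Let $\mathcal D$ be the following collection of functions on $\mathbb F_q^\times$:

- $\rho\mapsto\Psi_{I,v}(\rho,\theta_I)$, for all $I$, $v\in\{0,1\}^{kb}$ and $\theta_I\in\Theta^I$;
- $\rho\mapsto\rho^{v2^{bl}}$, for $0\le v<2^b$ and $0\le l\le r$.

Then $|\mathcal D|=O(B^{k/r})$. For $\theta\in\Theta^r$, each summand of (8) with index $j$ is a constant times a product of at most $\kappa':=\max\{\kappa,r+1\}$ members of $\mathcal D$, all evaluated at $\omega^{j-s}$. Neither the constant nor the choice of members depends on $s$.

To tabulate a function of the first kind, compute its values at $\omega^0,\dots,\omega^{2N-1}$ by Lagrange's formula in $\theta_I$. This takes time $O^*(N2^{kc})$. Then interpolate in $\rho$ and evaluate on $\mathbb F_q^\times$. Functions of the second kind are tabulated by repeated squaring. All of $\mathcal D$ is thus tabulated in time $O^*(NB^{2k/r})$, which is within the claimed bound because $N\le B$.

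**Step 4: the words.** Fix a basis $e_1,\dots,e_\lambda$ of $\mathbb F_q$ over $\mathbb F_m$. The word $a_i$ has a coordinate $*$ with value 1. For each $\chi\in\mathcal D$, $h\in[\lambda]$ and $\sigma\in\mathbb F_m$, it also has a bit $a_i[\chi,h,\sigma]$, which is 0 exactly when the $h$-th coordinate of $\chi(\omega^i)$ equals $\sigma$. Thus $W=O^*(B^{k/r})$, and
$$\chi(\omega^i)=\sum_{h,\sigma}\sigma e_h\big(1-a_i[\chi,h,\sigma]\big).$$
Substitute this into (8) and expand. Each summand with index $j$ gives at most $(\lambda m)^{\kappa'}$ terms. Each term is a field element independent of $s$, multiplied by an expression
$$\prod_{w\in U}\big(1-a_{j-s}[w]\big)=\mathrm{OR}_{\{*\}}(a_{j-s})-\mathrm{OR}_U(a_{j-s}).$$
Take the $h$-th coordinate of the result, and replace each coefficient in $\mathbb F_m$ by that many repetitions of its term. We obtain lists of sets $\mathcal U(\theta,h,j)$, independent of $s$, such that
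$$\big[(Q-\tilde Q)(\omega^{-s},\theta)\big]_h\equiv\sum_{j=0}^{M-1}\ \sum_{U\in\mathcal U(\theta,h,j)}\mathrm{OR}_U(a_{j-s})\pmod m.\tag{9}$$
Each list has at most $V:=4m(\lambda m)^{\kappa'}=\nu^{O(1)}$ entries and is computed in time $\nu^{O(1)}$. Pad it with empty sets to length $V$.

**Step 5: the program.** There is one lane for each $\theta\in\Theta^r$, so $H=O(B/N)$. For $h=1,\dots,\lambda$ in turn, the lane makes $V$ passes of $M$ instructions. Instruction $j\in\{0,\dots,M-1\}$ of the $i$-th pass is the $i$-th set in $\mathcal U(\theta,h,j)$. For each $h$, only the last instruction of the last pass is flagged. Thus $J=\lambda VM=O^*(N)$ and $C\ge M\ge2000$. The instructions are written down in time $O^*(B)$.

By (9), run $(\theta,s)$ fails exactly when $(Q-\tilde Q)(\omega^{-s},\theta)\ne0$. If $\tilde Q=Q$, no run fails. Otherwise $Q-\tilde Q$ vanishes on at most a fraction $\Delta/M+r\Gamma/|\Theta|\le0.002$ of the grid $\mathbb F_q^\times\times\Theta^r$. □

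### B.5 Proof of Theorem 4.2

Suppose that a deterministic algorithm solves the gap problem in time $O(T^{1+\gamma-\delta})$. Consider the following nondeterministic procedure. Guess a certificate, apply Lemma B.1 and Proposition 4.1, and run the algorithm on the resulting model. Output $\tilde\Phi$ if it reports low prevalence, and reject otherwise.

For the correct certificate, the prevalence is at most $Z^{-3}<0.01$. For every other certificate, it is at least
$$0.998\cdot\frac{2000}{2002}-Z^{-3}>0.99.$$
So some branch produces an output, and every output equals $\Phi(\xi)$. The running time is (6).

*Part 1.* Take $\xi=(1,\dots,1)$, so that $\Phi(\xi)$ is the number of solutions modulo $m$. Run the procedure for each prime $m\le\nu$, and accept if all outputs are 0. By the prime number theorem, the product of these primes exceeds $2^\nu$ for large $\nu$. Hence an accepting branch exists exactly when $\varphi$ is unsatisfiable. Each model has at most $2\nu+1\le5\log_2T$ states. This contradicts Assumption 2.2.

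*Part 2.* Take $m=2$. As a polynomial in $\xi$, the function $\Phi$ is multilinear, and it is nonzero exactly when $\varphi$ is satisfiable. A nonzero $\Phi$ vanishes at a uniformly random point of $\mathbb F_q^\nu$ with probability at most $\nu/q\le1/2$.

Viewed as sets of clauses, there are at most $2^{(2\nu+1)^k}$ formulas. By a union bound, as in [2], some list of $(2\nu+1)^k+1$ points contains a nonroot of $\Phi$ for every satisfiable formula. Supply this list as advice, run the procedure at each point, and accept if all outputs are 0. This recognizes the unsatisfiable formulas in time (6), contradicting Assumption 2.3. □

### B.6 Proof of Corollary 4.1

In the program of Lemma B.1, double the number of lanes by adding lanes whose instructions are all empty. The fraction of failing runs is now either 0 or in $[0.499,0.5]$. Every surviving run ends with counter 0.

Construct the model of Proposition 4.1, and append a step $T+1$ in which all existing calendar covariates are 0. Add an absorbing state $\ddagger$ and an arc $2\to\ddagger$. Using two indicator covariates, give this arc predictor $-K$ up to time $T$, and an unknown predictor $\beta_0$ at step $T+1$.

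The coupling in Appendix B.1 still applies, because the new arc is closed up to time $T$ and state 2 now has two outgoing arcs besides its self-loop. Thus $p_\ddagger^{(T)}\le Z^{-3}$. Moreover $\mu:=p_2^{(T)}$ lies in $[0.99,1]$ for the correct certificate, and in $[0.49,0.51]$ for every other certificate.

The prevalence $p_\ddagger^{(T+1)}$ has positive derivative in $\beta_0$, and
$$\Big|p_\ddagger^{(T+1)}-\mu\,\frac{g(\beta_0)}{1+g(\beta_0)}\Big|\le Z^{-3}+e^{-K}\le10^{-4}.$$
It is below $1/8$ as $\beta_0\to-\infty$, and by (1) it is above $1/8$ at $\beta_0=0$. Take $1/8$ as the only target. Then $f$ has a unique stationary point $\beta_0^*$, and $f(\beta_0^*)=0$.

The last inequality gives $g(\beta_0^*)<0.15$ for the correct certificate, and $g(\beta_0^*)>0.32$ otherwise. Since $(\ln g)'\le1$,
$$g^{-1}(0.32)-g^{-1}(0.15)\ge\ln(0.32/0.15)>2/3.$$
An estimate of $\beta_0^*$ with error at most $1/3$ therefore tells whether the certificate is correct. The argument of Appendix B.5 now applies unchanged. □
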